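\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts}
\usepackage{algorithm,algpseudocode}
\begin{document}

\title{Almost sure convergence of concavity cuts without branching and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
It is an old question whether a concave function can be minimized over a polytope by Tuy's or Konno's cuts alone. Our answer has two parts. First, we prove that the pure cutting plane method finds and certifies an approximate global minimizer in finite time with probability one, provided that the costs of its linear programs and the right-hand side of each new cut are perturbed at random. The perturbations may be arbitrarily small, and they tend to zero. The result holds in every dimension, for every concave function and for every rule of choosing the vertex. The same theorem gives the convergence of Gomory's mixed-integer cuts, with one cut per linear program, when the mixed-integer hull is full-dimensional. Second, we construct a strictly concave quadratic program in three variables on which the unperturbed method with Konno's cuts can run forever and miss the optimum. We also show that the worst-case number of Tuy's cuts in a variant of the perturbed method is $n^{\Theta(n)}$ on well-scaled instances.
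\keywords{Concave quadratic programming \and Concavity cut \and Konno's cut \and Cutting plane method \and Smoothed analysis \and Mixed-integer programming}
\end{abstract}

\section{Introduction}

Our starting point is the concave quadratic program
\begin{equation}\tag{QP}\label{P}
\begin{array}{ll}
\min & x^TQx+2c^Tx\\
s.t. & Ax\leq b,
\end{array}
\end{equation}
where $Q$ is a negative semi-definite $n\times n$ matrix, $A$ has $m$ rows, and $X=\{x: Ax\leq b\}$ is a polytope with nonempty interior. The problem is NP-hard \cite{PV}. Our convergence results apply to any concave objective function $f:\mathbf{R}^n\to\mathbf{R}$.

A basic tool for this problem is the cut that Tuy introduced in 1964 \cite{Tuy}. One finds a local optimal vertex, prolongs its edges until $f$ falls below the best known value by a given tolerance, and cuts off the resulting simplex. Konno \cite{Konno} gave a deeper cut for \eqref{P}. The pure cutting plane method repeats this step on the remaining polytope.

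The convergence of this method has been a long-standing problem. The method is finite if the depths of its cuts stay away from zero \cite[Chapter V]{HT}. However, cuts can create flat vertices, and flat vertices yield shallow cuts. Porembski \cite{Por} records that finite convergence had been neither proved nor disproved. Non-convergence is known for some related procedures \cite{Zwart,GJ}.

For this reason, convergent algorithms contain a further device, such as facial cuts \cite{MW}, a modification of the cone from which the cut is computed \cite{Por}, or branching \cite{HT}. Zamani \cite{Zam} combines Konno's cut with a semi-definite bound obtained from affine multipliers, and his convergence proof rests on branching. Qu et al. \cite{QZL} use the doubly nonnegative relaxation to deepen Konno's cut.

The same difficulty affects all intersection cuts \cite{Balas}. Gomory's finiteness proof for mixed-integer programs needs a lexicographic rule and an integer-valued objective \cite{Gom}. Without such a rule, degeneracy and ill-conditioning are serious obstacles even for integer programs \cite{ZFB}. The convergent procedures of Owen and Mehrotra \cite{OM} and of Bienstock et al. \cite{BCM} separate a whole family of basic solutions in each round.

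We show that a little noise can replace these devices. Suppose that every cut is moved back, once, by a random distance of order $\sigma$. Then only few cuts pass close to any one point of the polytope. We deduce that the vertex selected by a slightly perturbed cost vector yields, with probability at least one half, a cut of depth of order $\sqrt\sigma$, up to logarithms. As $\sqrt\sigma$ is much larger than $\sigma$, the gain outweighs the loss. To our knowledge, this gives the first convergence theorem for ordinary concavity cuts under an arbitrary choice of vertices.

The square root is related to the smoothed analysis of the simplex method. Kelner and Spielman \cite{KS} perturb right-hand sides by exponential variables. The shifting and counting arguments in Lemma \ref{cond} are adapted from Bach and Huiberts \cite{BH} and Bach et al. \cite{BBHK}. These papers count pivots in one linear program with independent perturbations. Here each row is computed from the perturbed earlier rows, so independence is lost. Lemma \ref{cluster}, which uses exponential shifts in the spirit of \cite{MPX}, overcomes this.

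Section 2 presents the perturbed method and the main theorem. Section 3 applies it to concave, mixed-integer and quadratically constrained programs. In Section 4, we show that the conclusion fails for Konno's method if the noise is removed. Section 5 gives upper and lower bounds on the number of cuts.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $D$ is the diameter of $X$. In every system $Ax\leq b$, the rows $A_i$ are scaled to norm one. We write $s_i(x)=b_i-A_ix$ for the slacks and $I(x)$ for the set of active rows. The Chebyshev radius of a polytope is the largest radius of a ball contained in it, and zero if the polytope is empty. It is computed by a linear program.

Two standard facts will be used. A subset of $X$ whose points have mutual distances at least $\delta$ has at most $(1+2D/\delta)^n$ elements. If each of the variables $J_1,\dots,J_K\in\{0,1\}$ has conditional mean at least $\frac12$ given the preceding ones, then the Azuma--Hoeffding inequality gives
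\begin{equation}\label{az}
\Pr(J_1+\dots+J_K\leq K/4)\leq e^{-K/8}.
\end{equation}

\section{A perturbed cutting plane method}

Let $P=\{x: Ax\leq b\}$ be a polytope. A basis $B$ is a set of $n$ linearly independent rows. Let $x_B=A_B^{-1}b_B$, and let $d_i$, $i\in B$, be the columns of $-A_B^{-1}$. Then
\begin{equation}\label{rep}
x=x_B+\sum_{i\in B}s_i(x)d_i,\qquad x\in\mathbf{R}^n.
\end{equation}
The basis is optimal for $\min\{g^Tx: x\in P\}$ if $x_B\in P$ and the multipliers $y_i=g^Td_i$ are nonnegative. We measure its conditioning by $\kappa(B)=\sum_{i\in B}\|d_i\|$.

\begin{definition}
A cut at $B$ with step lengths $t_i\in(0,\infty]$ is the inequality
$$
\sum_{i\in B}s_i(x)/t_i\geq 1.
$$
Its reach is $\min_{i\in B}t_i\|d_i\|$. Its depth is the distance from $x_B$ to the set that it defines.
\end{definition}

The depth equals $\|\sum_{i\in B}A_i/t_i\|^{-1}$. Hence, for a cut with reach at least $r$,
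\begin{equation}\label{depth}
\mbox{depth}\ \geq\ \Big(\sum_{i\in B}1/t_i\Big)^{-1}\geq\ \frac{r}{\kappa(B)}.
\end{equation}
In the applications the reach is easy to bound from below, so the task is to control $\kappa(B)$.

Fix any $0<\sigma\leq D$ and $0<\tau\leq n^{-1/2}$, and put
$$
\ell_k=2\ln(k+1),\qquad \sigma_k=\sigma k^{-1/n},\qquad \tau_k=\tau/\ell_k.
$$

\begin{algorithm}[h]
\caption{Perturbed Cutting Plane Method}
\begin{algorithmic}[1]
\State $P_1\gets X$.
\For{$k=1,2,\dots$}
\State Stop if $P_k=\emptyset$ or if a stopping test is satisfied.
\State Choose $g_k$ with $\|g_k\|\leq 1$. Then draw $\xi_k$ uniformly from $[-\tau_k,\tau_k]^n$.
\State Find an optimal basis $B_k$ of $\min\{(g_k+\xi_k)^Tx: x\in P_k\}$, and let $v_k=x_{B_k}$.
\State Choose a cut at $B_k$ and write it as $a_k^Tx\leq a_k^Tv_k-\rho_k$ with $\|a_k\|=1$.
\State Draw an exponential variable $E_k$ with mean one, and let $\zeta_k=\sigma_k\max\{0,\ell_k-E_k\}$.
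\State $P_{k+1}\gets\{x\in P_k: a_k^Tx\leq a_k^Tv_k-\rho_k+\zeta_k\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm 1, each draw is independent of everything before it. The stopping test, the vector $g_k$, the optimal basis and the cut may depend on the past in any measurable way. If all step lengths are infinite, we set $P_{k+1}=\emptyset$. We also allow an iteration to add no cut, in which case its reach is zero.

The number $\rho_k$ is the depth of the cut. Since $0\leq\zeta_k\leq\sigma_k\ell_k$, a valid cut remains valid, and both perturbations tend to zero. A cut with $\rho_k\leq\zeta_k$ leaves the polytope unchanged.

The main theorem requires two lemmas. The first says that the cuts do not accumulate at any point.

\begin{lemma}\label{cluster}
Let $\eta_k=\sigma_k/4$ and $N_k=m+10\ln k$. The probability that $P_k$ is generated and has a point at which more than $N_k$ rows have slack at most $\eta_k$ does not exceed $3(1+8D/\sigma)^nk^{-3}$.
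\end{lemma}
\begin{proof}
The distribution function $F_j$ of $\zeta_j$ vanishes for $t<0$ and equals $\min\{1,e^{t/\sigma_j-\ell_j}\}$ for $t\geq0$. Therefore,
\begin{equation}\label{haz}
F_j(t+\sigma_j)\leq e\big(F_j(t)+(j+1)^{-2}\big),\qquad t\in\mathbf{R}.
\end{equation}
Fix $z\in X$. Call an iteration $j<k$ a hit if it adds a row whose slack at $z$ is at most $2\eta_k$, and a kill if this slack is at most $-2\eta_k$. Every kill is a hit. The slack has the form $h_j+\zeta_j$, where $h_j$ is known before $\zeta_j$ is drawn. Let $p_j$ and $q_j$ be the conditional probabilities of a hit and of a kill at that moment. Both are zero if no row is added. Since $4\eta_k\leq\sigma_j$, inequality \eqref{haz} gives $p_j\leq e(q_j+(j+1)^{-2})$.

Let $Z_0=1$. We obtain $Z_j$ by multiplying $Z_{j-1}$ by $0$ after a kill, by $\frac32$ after any other hit, and by $1$ otherwise. The conditional mean of this factor is
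$$
1+\tfrac12p_j-\tfrac32q_j\leq 1+\tfrac e2(j+1)^{-2}.
$$
Thus $\mathbf{E}Z_{k-1}\leq\exp\big(\frac e2(\frac{\pi^2}{6}-1)\big)<3$. By Markov's inequality, the probability of more than $10\ln k$ hits and no kill is at most $3(2/3)^{10\ln k}\leq 3k^{-4}$.

Now let $z$ range over a fixed maximal $\eta_k$-separated subset of $X$. It has at most $(1+2D/\eta_k)^n\leq k(1+8D/\sigma)^n$ points. Every $x\in P_k$ is within distance $\eta_k$ of one such $z$. This $z$ has no kill, and every cut with slack at most $\eta_k$ at $x$ is a hit for $z$. As there are $m$ original rows, the union bound completes the proof. \qed
\end{proof}

The second lemma concerns a fixed polytope. Its essential feature is the exponent $-\frac12$ of $\eta$.

\begin{lemma}\label{cond}
Let $P=\{x:Ax\leq b\}$ have diameter at most $D$ and contain a ball of radius $\omega>0$. Let $0<\eta\leq D$, and suppose that at each point of $P$ at most $N$ rows have slack at most $\eta$. Let $g$ be uniform on the cube $W=\bar g+[-\tau,\tau]^n$, where $\|\bar g\|\leq1$ and $0<\tau\leq n^{-1/2}$. Then, with probability at least $\frac12$, every optimal basis $B$ of $\min\{g^Tx:x\in P\}$ satisfies
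\begin{equation}\label{kap}
\kappa(B)\leq\frac{24nN^nD}{\tau\omega}\sqrt{\frac{2nND}{\eta}}.
\end{equation}
\end{lemma}
\begin{proof}
First we discard the cost vectors with small multipliers. Put $\mu=\tau/(4nN)$. For a vertex $v$ of $P$, let
$$
C_v=\Big\{-\sum_{i\in I(v)}y_iA_i^T: y_i\geq0\Big\},\qquad
C'_v=\Big\{-\sum_{i\in I(v)}y_iA_i^T: y_i\geq\mu\Big\}.
$$
The cones $C_v$ cover $\mathbf{R}^n$. For $g\in C'_v$, we have
\begin{equation}\label{sharp}
g^T(x-v)\geq\mu\sum_{i\in I(v)}s_i(x),\qquad x\in P.
\end{equation}
So $v$ is the only minimizer, every optimal basis is a subset of $I(v)$, and the sets $C'_v$ are disjoint. Let $G$ be their union.

The set $C'_v$ is a translate of $C_v$ by a vector of norm at most $N\mu=\tau/(4n)$. This translation maps $C_v\cap W'$ into $C'_v\cap W$, where $W'$ is the cube with center $\bar g$ and half side $\tau(1-\frac1{4n})$. Summing volumes over $v$, we get
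\begin{equation}\label{G}
\Pr(g\in G)\geq\Big(1-\frac1{4n}\Big)^n\geq\frac34.
\end{equation}

Next we count bases along a line. Fix a coordinate $j$ and a segment $g(t)=g(0)+te_j$, $0\leq t\leq2\tau$, that joins two opposite facets of $W$. Call $t$ good if $g(t)\in G$, and denote the corresponding minimizer by $v(t)$. For good $t$ and $t'$, we add \eqref{sharp}, written for $g(t')$ and $x=v(t)$, to the inequality $g(t)^T(v(t')-v(t))\geq0$. This gives
\begin{equation}\label{pair}
0\leq\mu s_i(v(t))\leq(t'-t)\big(v_j(t)-v_j(t')\big),\qquad i\in I(v(t')).
\end{equation}
In particular, $v_j(t)$ is nonincreasing in $t$.

The function $\chi(t)=t/(2\tau)-v_j(t)/D$ is a sum of two nondecreasing terms, and its values lie in an interval of length $2$. Let $h=\sqrt{\eta/(2nND)}\leq1$. We split the good parameters into at most $\lceil2/h\rceil\leq3/h$ classes, on each of which $\chi$ varies by at most $h$. Within a class, the right-hand side of \eqref{pair} is at most $2\tau D(h/2)^2=\mu\eta$. Hence, all rows that are active at some vertex of the class have slack at most $\eta$ at any one vertex of the class. There are at most $N$ such rows. It follows that at most $3N^n/h$ bases are optimal for some good $t$.

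Finally, we bound the contribution of each basis. Let $z$ be the center of the given ball, so that $s_i(z)\geq\omega$ for all $i$. If $B$ is optimal for some $g\in W$, then \eqref{rep} and $\|g\|\leq2$ imply
$$
\omega\|y\|_1\leq\sum_{i\in B}y_is_i(z)=g^T(z-x_B)\leq2D.
$$
The parameters $t$ for which $B$ is optimal form an interval, of length $\lambda_B$ say. On this interval, $y_i$ is an affine function of $t$ whose slope is $d_{ij}$, the $j$th coordinate of $d_i$. Comparing the two end points, we obtain $\lambda_B\sum_{i\in B}|d_{ij}|\leq4D/\omega$. Therefore,
$$
\frac1{2\tau}\int_{t\ \rm good}\ \max_{B\ \rm optimal}\ \sum_{i\in B}|d_{ij}|\,dt\leq\frac1{2\tau}\cdot\frac{3N^n}{h}\cdot\frac{4D}{\omega}.
$$
We average over all segments parallel to $e_j$, sum over $j$, and use $\|d_i\|\leq\|d_i\|_1$. The result is
$$
\mathbf{E}\Big[\mathbf{1}_{g\in G}\max_{B\ \rm optimal}\kappa(B)\Big]\leq\frac{6nN^nD}{\tau\omega h}.
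$$
By Markov's inequality, the probability that $g\in G$ and \eqref{kap} fails is at most $\frac14$. Together with \eqref{G}, this proves the lemma. \qed
\end{proof}

We can now prove that the method does not stall.

\begin{theorem}\label{main}
Let $r,\omega>0$. Call iteration $k$ of Algorithm 1 regular if it is carried out, $P_k$ contains a ball of radius $\omega$, and the cut has reach at least $r$. There is a constant $C$, depending only on $n,m,D,\sigma,\tau,r$ and $\omega$, such that for all $K\geq1$,
$$
\Pr(\mbox{iterations } K+1,\dots,2K \mbox{ are all regular})\leq CK^{-2}.
$$
In particular, the probability that all iterations from some point on are regular is zero.
\end{theorem}
\begin{proof}
It suffices to treat large $K$. Let $\bar\kappa_k$ be the right-hand side of \eqref{kap} with $N_k,\eta_k,\tau_k$ in place of $N,\eta,\tau$. Then
$$
\bar\kappa_k=O\big(k^{1/(2n)}(\ln k)^{n+3/2}\big),\qquad \sigma_k\ell_k=O\big(k^{-1/n}\ln k\big).
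$$
Put $\delta=K^{-2/(3n)}$. For large $K$, we have
\begin{equation}\label{large}
\frac r{\bar\kappa_k}-\sigma_k\ell_k\geq\delta\quad(K<k\leq2K),\qquad \Big(1+\frac{2D}{\delta}\Big)^n\leq\frac K4.
\end{equation}

Let $\mathcal{A}_k$ be the event in Lemma \ref{cluster}. Set $J_k=0$ if iteration $k$ is carried out, $P_k$ contains a ball of radius $\omega$, $\mathcal{A}_k$ does not occur, and $\kappa(B_k)>\bar\kappa_k$. Otherwise, set $J_k=1$. The first three conditions, as well as $g_k$, are determined before $\xi_k$ is drawn. By Lemma \ref{cond}, the conditional mean of $J_k$ is at least $\frac12$.

Suppose that iterations $K+1,\dots,2K$ are regular and that none of the corresponding events $\mathcal{A}_k$ occurs. If $J_k=1$, then \eqref{depth} and \eqref{large} give $\rho_k-\zeta_k\geq\delta$. So every later vertex has distance at least $\delta$ from $v_k$. The vertices with $J_k=1$ are therefore $\delta$-separated, and \eqref{large} yields $\sum_{k=K+1}^{2K}J_k\leq K/4$. By \eqref{az} and Lemma \ref{cluster}, the probability in question is at most
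$$
e^{-K/8}+3(1+8D/\sigma)^n\sum_{k>K}k^{-3}=O(K^{-2}).
$$
The last assertion follows by letting $K\to\infty$. \qed
\end{proof}

\section{Applications to concave and mixed-integer programs}

Let $f:\mathbf{R}^n\to\mathbf{R}$ be concave, let $\epsilon>0$, and let $u$ be the least value of $f$ found so far on $X$. At a basis $B$ of $P\subseteq X$ with $f(x_B)>u-\epsilon$, Tuy's cut has the step lengths
$$
t_i=\sup\{t\geq0: f(x_B+td_i)\geq u-\epsilon\}.
$$
By concavity it is valid, that is, it is satisfied by every $x\in P$ with $f(x)<u-\epsilon$.

For \eqref{P}, let $\psi(x,y)=x^TQy+c^T(x+y)$, and let $P'$ be the part of $P$ that satisfies Tuy's cut. Konno's cut has the step lengths
\begin{equation}\label{konno}
t'_i=\sup\{t\geq0:\psi(x_B+td_i,y)\geq u-\epsilon\ \mbox{ for all } y\in P'\}.
\end{equation}
Following \cite{Zam}, it replaces Tuy's cut at eligible vertices. These are the vertices at which, for each $i$, the computed minimizer $y^i$ of $\psi(x_B+t_id_i,\cdot)$ on $P'$ satisfies $f(y^i)\geq u-\epsilon$. In this case, Konno's cut is valid and $t'_i\geq t_i$ \cite{Konno}.

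Every rule for choosing a vertex of $P_k$ is a rule for choosing $g_k$, because every vertex is the only minimizer of some linear function. The classical method chooses a local optimal vertex $\bar x$, that is, one without a better adjacent vertex. For strictly concave differentiable $f$, this corresponds to $g_k=\nabla f(\bar x)/\|\nabla f(\bar x)\|$. The perturbation keeps $v_k=\bar x$ unless an edge at $\bar x$ is almost orthogonal to $g_k$. In all cases, concavity gives $f(v_k)\leq f(\bar x)+\sqrt n\,\tau_kD\|\nabla f(\bar x)\|$.

It remains to specify the stopping test. Let $L>0$ be a Lipschitz constant of $f$ on the $D$-neighborhood of $X$, and let $\omega_0$ be the Chebyshev radius of $X$. Put
\begin{equation}\label{rw}
r=\min\{D,\epsilon/L\},\qquad\omega=\omega_0r/D.
\end{equation}
Instead of waiting for $P_k$ to become empty, we stop when its Chebyshev radius is less than $\omega$. Thus the linear program that supplies the branching point in \cite{Zam} becomes the stopping test.

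\begin{theorem}\label{concave}
Run Algorithm 1 with this stopping test and any rule for $g_k$. In each iteration, update $u$ with $f(v_k)$, and possibly with other values of $f$ on $X$. Then use Tuy's cut or any valid cut with step lengths at least as large, such as Konno's cut. The number $T$ of iterations satisfies $\Pr(T\geq2K)\leq CK^{-2}$, so it is finite with probability one and has finite mean. At termination,
$$
u\leq\min_{x\in X}f(x)+2\epsilon.
$$
\end{theorem}
\begin{proof}
Since $f(v_k)\geq u$, we have $f\geq u-\epsilon$ on the ball of radius $r$ around $v_k$. Every cut therefore has reach at least $r$. By the stopping test, every iteration that is carried out is regular. The bound on $T$ follows from Theorem \ref{main}.

Let $x^\star$ minimize $f$ on $X$, and suppose that $f(x^\star)<u-2\epsilon$ at termination. Then $f<u-\epsilon$ on the set $x^\star+(r/D)(X-x^\star)\subseteq X$. As $u$ never increases and all cuts are valid, this set lies in the last polytope. It contains a ball of radius $\omega$, which contradicts the stopping test. \qed
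\end{proof}

Theorem \ref{main} does not involve concavity. It applies equally to the usual cutting plane method for a linear objective function.

\begin{theorem}\label{linear}
Let $\phi:X\to[0,\infty)$ be continuous, and suppose that the convex hull of $S=\{x\in X:\phi(x)=0\}$ has nonempty interior. Run Algorithm 1 with a constant vector $g_k=g$ and no stopping test. If $v_k\notin S$, use a cut that is satisfied on $S$ and has reach at least $\phi(v_k)$. Otherwise, add no cut. With probability one,
$$
\lim_{k\to\infty}\ \min_{x\in P_k}g^Tx=\min_{x\in S}g^Tx,
$$
and some cluster point of $\{v_k\}$ minimizes $g^Tx$ on $S$.
\end{theorem}
\begin{proof}
All the polytopes contain $S$, and hence a fixed ball. Theorem \ref{main}, applied with $r=1,\frac12,\frac13,\dots$, gives $\liminf\phi(v_k)=0$ with probability one. So $\{v_k\}$ has a cluster point $\bar v\in S$. The values $l_k=\min_{P_k}g^Tx$ are nondecreasing and at most $\min_Sg^Tx$. Moreover, $g^Tv_k\leq l_k+\sqrt n\,\tau_kD$. Hence $g^T\bar v\leq\lim l_k\leq\min_Sg^Tx\leq g^T\bar v$. \qed
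\end{proof}

\begin{example}
Let $S=\{x\in X:x_j\in\mathbf{Z},\ j\in J\}$ have a full-dimensional convex hull, and let $\phi(x)=\max_{j\in J}\operatorname{dist}(x_j,\mathbf{Z})$. At a vertex $v\notin S$, choose an index $j$ that attains this maximum. Gomory's mixed-integer cut from the tableau row of $x_j$, with all slacks treated as continuous, prolongs each edge to the boundary of $\{x:\lfloor v_j\rfloor\leq x_j\leq\lceil v_j\rceil\}$. Its reach is at least $\phi(v)$. Thus one such cut per perturbed linear program suffices for convergence, without a lexicographic rule or an integer-valued objective.
\end{example}

\begin{example}
Let $S=\{x\in X:q_j(x)\leq0,\ j=1,\dots,p\}$ have nonempty interior, where the $q_j$ are arbitrary quadratic functions with a common Lipschitz constant $L$ on $X$. Theorem \ref{linear} applies with $\phi=\max\{0,q_1,\dots,q_p\}/L$ and $t_i=\phi(v)/\|d_i\|$, and with every deeper valid cut. Indefinite quadratic programs are included through their epigraphs.
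\end{example}

\section{Comparison with the unperturbed method}

We now show that Theorem \ref{concave} is false for $\sigma=\tau=0$.

\begin{proposition}\label{ex}
For every $\Lambda\geq2$, there are a strictly concave problem \eqref{P} in three variables with rational data and a rational $\epsilon>0$ for which the unperturbed method has an infinite run with the following properties.
\begin{itemize}
\item[(i)] Each $v_k$ is a nondegenerate eligible vertex of $P_k$ that is strictly better than all adjacent vertices, and each cut is Konno's cut.
\item[(ii)] The value $u$ always exceeds the optimal value by more than $\Lambda\epsilon$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $f(x)=-x^Tx-2x_3$, so that $-\psi(x,y)=x^Ty+x_3+y_3$. For an integer $M\geq2$, let $Y$ be the convex hull of the points
\begin{gather*}
(4,0,0),\qquad(4,\pm\tfrac1{40},\tfrac12),\qquad(0,0,-M),\\
p^1=(3,3,-1),\qquad p^2=(3,-\tfrac92,-1),\qquad p^3=(-\tfrac{39}{32},-\tfrac{39}{32},-1),
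\end{gather*}
and of their images under the exchange of the first two coordinates. For $k\geq0$, put $\delta_k=2^{-k}/100$ and $H_k=\{x:x_3\leq\delta_kh_k(x)\}$, where
$$
h_k(x)=\begin{cases}16+2x_1-x_2,& k\mbox{ odd},\\ 16-x_1+2x_2,& k\mbox{ even}.\end{cases}
$$
Both functions are positive on $Y$. Hence $H_{k-2}$ is satisfied strictly on $Y\cap H_k$, and every $H_k$ contains $Y_-=\{y\in Y:y_3\leq0\}$.

Take $X=Y\cap H_0\cap H_1$. Let $v_k=(4,0,24\delta_k)$ for odd $k$ and $v_k=(0,4,24\delta_k)$ for even $k$. The values $f(v_k)$ increase, so $u=f(v_1)$ throughout. We set $\epsilon=f(v_1)+38>0$, which gives $u-\epsilon=-38$.

We claim that $v_k$ has property (i) in $P_k=Y\cap H_{k-1}\cap H_k$, and that Konno's cut at $v_k$ is $H_{k+1}$. By symmetry, we may assume that $k$ is odd. Write $v=v_k$ and $\delta=\delta_k$.

The point $v$ is in the relative interior of the facet $\{x:x_1=4,\ 20|x_2|\leq x_3\leq\frac12\}$ of $Y$, and $H_{k-1}$ and $H_k$ are active at $v$. So $v$ is a nondegenerate vertex. Its edges point towards
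$$
w^1=(4,9,15\delta),\qquad w^2=(4,-6,0),\qquad w^3=(-16,-16,0).
$$
On the first two edges, $0\leq x_3\leq24\delta-\delta|x_2|$ and $|x_2|\leq6\delta/5$. Thus $f(x)-f(v)\geq2\delta|x_2|-x_2^2>0$ for $x\neq v$. On the third edge, $x=v+t(w^3-v)$ with $t<\frac15$, because $x_1+x_2\geq-\frac{39}{16}$ on $Y$. There $f(x)-f(v)\geq160t-656t^2>0$ for $t>0$. Hence $v$ is strictly better than its neighbors.

The points $w^i$ lie on the boundary of $H_{k+1}$, and $v\notin H_{k+1}$. Since $f(w^i)\leq-52$, Tuy's steps end inside the segments $[v,w^i]$. It follows that $Y_-\subseteq P_k\cap H_{k+1}\subseteq P'$. Now
\begin{align*}
-\psi(w^1,y)&=4y_1+9y_2+y_3+15\delta(1+y_3),\\
-\psi(w^2,y)&=4y_1-6y_2+y_3,\\
-\psi(w^3,y)&=-16y_1-16y_2+y_3.
\end{align*}
Evaluation at the points that generate $Y$ shows that the maximum of $-\psi(w^i,\cdot)$ on $Y$ is $38$, and that it is attained at $p^i\in P'$. Also, $-\psi(v,p^i)=4p^i_1-1<38$. So the steps \eqref{konno} end exactly at the points $w^i$, and Konno's cut is $H_{k+1}$.

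To verify eligibility, let $w\in[v,w^i]$. The coefficient of $y_3$ in $\psi(w,y)$ is $-w_3-1<0$. Suppose that $y\in P'$ has $y_3<-1$. In a representation of $y$ as a convex combination of the generating points, replace $(0,0,-M)$ by $(0,0,-1)\in[p^1,p^3]$. This gives a point of $Y$ with the same first two coordinates and third coordinate at least $-1$. Hence $(y_1,y_2,-1)\in Y_-\subseteq P'$, and $y$ does not minimize $\psi(w,\cdot)$ on $P'$. Every minimizer therefore has $-1\leq y_3\leq\frac12$, and so $-f(y)\leq\frac{117}4+\frac54<38$. This proves the claim, and (i) follows by induction.

Finally, $(0,0,-M)\in X$ has the value $2M-M^2$, while $u$ and $\epsilon$ do not depend on $M$. So (ii) holds for large $M$. As $\Lambda\geq2$, the last paragraph of the proof of Theorem \ref{concave} shows that the stopping test is never satisfied. \qed
\end{proof}

\section{The number of cuts}

The depth guaranteed by Lemma \ref{cond} is exponentially small in $n$. In this section we obtain an inverse polynomial depth for a variant of the method. Its cuts are exact, and the right-hand sides are perturbed afresh in each iteration, only to select the basis.

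The next lemma bounds the conditioning of an optimal basis with no dependence on the number of rows. It rests on Minty's parametrization of monotone maps \cite{Minty}; see \cite{AA} for related bounds on their Jacobians. A Laplace variable of scale $\sigma$ has density $e^{-|t|/\sigma}/(2\sigma)$.

\begin{lemma}\label{jac}
Fix $A$, $\bar g$, $\bar b$, a point $z$ and numbers $R,Y>0$. Let the entries of $g-\bar g$ and $b-\bar b$ be independent Laplace variables of scales $\tau$ and $\sigma$, respectively. Let $\mathcal E$ be the event that $\min\{g^Tx:Ax\leq b\}$ has an optimal basis $B$ whose vertex $v$ and multipliers $y$ satisfy $\|v-z\|_1\leq R$ and $\|y\|_1\leq Y$. Then
$$
\mathbf{E}\big[\mathbf{1}_{\mathcal E}\,\kappa(B)^2\big]\leq\frac{e^2nRY}{\tau\sigma}.
$$
\end{lemma}
\begin{proof}
Let $U_B$ be the open set of data $(g,b)$ for which $B$ is optimal, with positive multipliers and with positive slacks outside $B$. These sets are disjoint and cover $\mathcal E$ up to a null set. Extend $y$ by zero outside $B$, and put $\alpha=\tau/R$ and $\lambda=\sigma/Y$. On $\bigcup_BU_B$, define
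$$
\Psi(g,b)=\big(g-\alpha(v-z),\ b-\lambda y\big).
$$
For two sets of data with optimal slack vectors $s$ and $s'$, the relation $g=-A^Ty$ and complementary slackness give
$$
(g-g')^T(v-v')+(b-b')^T(y-y')=(y-y')^T(s-s')\leq0.
$$
If the two images under $\Psi$ coincide, the left-hand side equals $\alpha\|v-v'\|^2+\lambda\|y-y'\|^2$. Then $v=v'$ and $y=y'$, and the data coincide. So $\Psi$ is injective.

On $U_B$ we have $v=A_B^{-1}b_B$ and $y_B=-A_B^{-T}g$. Hence $\Psi$ is affine there, with determinant
$$
\Delta_B=\det\big(I+\alpha\lambda A_B^{-1}A_B^{-T}\big)\geq\alpha\lambda\sum_{i\in B}\|d_i\|^2\geq\frac{\alpha\lambda}n\kappa(B)^2.
$$
The density $p$ of the data satisfies $p\leq e^2\,p\circ\Psi$ on $\mathcal E$. A change of variables now gives $\int_{\mathcal E}\Delta_B\,p\leq e^2\int_{\Psi(\mathcal E)}p\leq e^2$, which proves the lemma. \qed
\end{proof}

Let $r$ and $\omega$ be given by \eqref{rw}, and note that $\omega\leq r/2\leq D/2$. For $0<\tau\leq n^{-1/2}$, put
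$$
\Gamma=\frac{30nD\ln(2m)}{\omega\tau},\qquad\sigma=D\Gamma^{-7}.
$$

\begin{algorithm}[h]
\caption{Exact Cuts from Perturbed Linear Programs}
\begin{algorithmic}[1]
\State $P\gets X$, $u\gets\infty$.
\While{$P$ contains a ball of radius $\omega$}
\State Choose any $\bar g$ with $\|\bar g\|\leq1$.
\State Add new Laplace noise to $\min\{\bar g^Tx:x\in P\}$ as in Lemma \ref{jac}.
\If{the perturbed program has an optimal basis $B$}
\State Compute $x_B$ from the unperturbed rows, and its projection $\hat x$ onto $P$.
\State $u\gets\min\{u,f(\hat x)\}$.
\State If $\|x_B-\hat x\|\leq r/2$, add Tuy's cut at $B$ to $P$.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{count}
Let $K=\lceil4\Gamma^{5n}\rceil$. With probability at least $1-e^{-K/8}$, Algorithm 2 stops within $K$ iterations, and then $u\leq\min_Xf+2\epsilon$.
\end{theorem}
\begin{proof}
The bound on $u$ is proved as in Theorem \ref{concave}. By scaling, assume that $D=1$. Put
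$$
\beta=\sigma\ln(8(m+K)),\qquad\bar\kappa=26n(\omega\tau\sigma)^{-1/2}.
$$
Since $\Gamma\geq60$, we have $\ln(8(m+K))\leq\ln(2m)+6n\ln\Gamma\leq n\Gamma\ln(2m)$. The definition of $\Gamma$ then gives
\begin{equation}\label{par}
\frac{8\beta\bar\kappa}{\omega^2}\leq\frac{208}{30^{5/2}}<1,\qquad\frac{5\bar\kappa}{\omega}\leq\frac{130}{30^{3/2}}\Gamma^5<\Gamma^5.
\end{equation}
In particular, $\beta\leq\omega/2$.

Consider one of the first $K$ iterations, conditioned on the past and on $\bar g$. Let $z$ be the center of a ball of radius $\omega$ in $P$. With probability at least $\frac78$, no right-hand side is changed by more than $\beta$. As $\mathbf{E}\|g-\bar g\|^2\leq2$, we also have $\|g\|\leq5$ with probability at least $\frac78$.

When both events occur, all perturbed slacks at $z$ are at least $\omega/2$. So there is an optimal basis $B$, with perturbed vertex $v$ and multipliers $y$. The point $x'=z+(v-z)/(1+\beta/\omega)$ belongs to $P$, because $A_i(v-z)\leq s_i(z)(1+\beta/\omega)$ for every row. Here and below, $s_i$ is the unperturbed slack. Consequently,
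$$
\|v-x'\|\leq\beta/\omega,\qquad\|v-z\|\leq\tfrac32,\qquad\tfrac\omega2\|y\|_1\leq g^T(z-v)\leq\tfrac{15}2.
$$
Call the iteration successful if both events occur and $\kappa(B)\leq\bar\kappa$. By Lemma \ref{jac} with $R=\frac32n$ and $Y=15/\omega$, and by Markov's inequality, this has probability at least $\frac34-\frac{45e^2}{2\cdot26^2}\geq\frac12$.

In a successful iteration, \eqref{rep} and \eqref{par} give $\|x_B-x'\|\leq\beta\bar\kappa+\beta/\omega\leq\omega\leq r/2$. So the cut is added, and its reach is at least $r/2\geq\omega$. Let $\delta=\omega/(2\bar\kappa)$. If $\|x-x'\|\leq\delta$, then
$$
\sum_{i\in B}\frac{s_i(x)}{t_i}\leq\Big(\beta+\frac\beta\omega+\delta\Big)\frac{\bar\kappa}{\omega}\leq\frac34.
$$
Thus the cut removes the ball of radius $\delta$ around $x'\in P$. By \eqref{par}, there are at most $(1+2/\delta)^n\leq\Gamma^{5n}\leq K/4$ successful iterations. Inequality \eqref{az} completes the proof. \qed
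\end{proof}

Call a family of instances well-scaled if $\ln m$ and $D/\omega$ are polynomially bounded in $n$. For such instances and inverse polynomial $\tau$, Theorem \ref{count} gives $n^{O(n)}$ cuts. The classical volume argument for triangulations of the cube shows that this order cannot be improved.

\begin{proposition}\label{lower}
Let $X=[-1,1]^n$, $f(x)=-x^Tx$ and $\epsilon=1$, so that $L=6\sqrt n$ and $\omega=1/(12n)$. Any sequence of Tuy's cuts that reduces the Chebyshev radius below $\omega$ has at least
$$
\frac{11}{12}\,\frac{n!}{(n+1)^{n/2}}=n^{(1/2-o(1))n}
$$
members, whatever bases are used.
\end{proposition}
\begin{proof}
We always have $u\geq-n$. So the part removed by one cut lies in a simplex whose vertices have norm at most $\sqrt{n+1}$. By Hadamard's inequality, its volume is at most $2^n(n+1)^{n/2}/n!$. The last polytope is covered by prisms of height $\omega$ over its facets, and its surface area is at most that of the cube. Its volume is therefore at most $\omega n2^n=2^n/12$. Comparing volumes gives the bound. \qed
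\end{proof}

On this instance, the affine multiplier bound of \cite{Zam} is exact without any cut or branching, since $n-x^Tx=\sum_i(1-x_i)(1+x_i)$. So bounds and branching can be omitted without losing convergence, but good bounds remain important for speed. We do not know whether either of the two perturbations in Algorithm 1 suffices alone.

\end{document}
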